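\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\code}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\title[Three maximal codewords per neuron]{Neural codes with three maximal codewords per neuron: linear embedding dimension and undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A neural code is convex if it records the intersection pattern of a family of convex open sets. Johnston, Shiu, and Spinner proved that a code with at most three maximal codewords is convex exactly when it has no local obstructions, and that it can then be realized in the plane. We ask what remains true if we require only that each neuron lie in at most three maximal codewords. Both conclusions fail, even when the size of every codeword is bounded by a (large) absolute constant, so that each receptive field meets boundedly many others. Convex codes of this kind can have minimal embedding dimension proportional to the number of neurons, which is the fastest possible growth. Moreover, no algorithm decides which codes of this kind are convex. With two maximal codewords per neuron and codewords of bounded size, neither phenomenon occurs.
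\end{abstract}

\maketitle

\section{Introduction}

A \emph{place cell} is a neuron that fires when an animal enters a particular region, its \emph{receptive field}. The sets of cells that fire together form a \emph{neural code}. Observed receptive fields are roughly convex, and this raises two questions~\cite{CIVY,Curto}: which codes come from convex sets, and in what dimension?

A convex code has no \emph{local obstructions}~\cite{GI}. Johnston, Shiu, and Spinner showed that, for codes with at most three maximal codewords, this condition is also sufficient and two dimensions are enough~\cite{JSS}. Sufficiency fails with four maximal codewords~\cite{LSW}, a case studied further in~\cite{Ahmed}.

A population that covers a large environment has many maximal codewords, although each of its cells may take part in only a few. It is therefore natural to impose the hypothesis of~\cite{JSS} one neuron at a time. If such a code has no local obstructions, then the codewords containing any one neuron form, with the empty set, a planar convex code. We show that this gives no control over the whole code, even if the code is also \emph{$\kappa$-sparse}, meaning that its codewords have size at most $\kappa$.

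\begin{thm}\label{thm:main}
There is an integer $\kappa$ with the following property. Consider the $\kappa$-sparse codes that have no local obstructions and in which every neuron lies in at most three maximal codewords.
\begin{enumerate}
\item For every $d\geq 1$, one of these codes is convex, has at most $\kappa d$ neurons, and has minimal embedding dimension at least $d$.
\item No algorithm decides which of these codes are convex.
\end{enumerate}
Both statements hold for realizations by open sets and for realizations by closed sets.
\end{thm}

For open sets, the theorem is sharp in two ways. A convex code of this kind on $n$ neurons can be realized in dimension $3n$ (Proposition~\ref{prop:upper}), and both parts become false if ``three'' is replaced by ``two'' (Proposition~\ref{prop:two}). Our constant $\kappa$ is large, and we have not tried to optimize it.

Convex $2$-sparse codes have embedding dimension at most three~\cite{sparse}. When large codewords are allowed, the dimension can be exponential in the number of neurons~\cite{Jeffs}. Jeffs, Siegel, Staudinger, and Wang asked whether it can be bounded in terms of the sparsity and the degree of the canonical form~\cite[Question~18]{JSSW}. Part~(1) shows that it cannot (Remark~\ref{rem:degree}). Chen, Frick, and Shiu asked whether convexity is decidable~\cite{CFS}. The problem is $\exists\R$-hard~\cite{KLR}, while convexity in the plane is decidable~\cite{BJ}. Part~(2) gives a negative answer already for codes in which each neuron fires together with boundedly many others.

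Our proofs begin with the Path-of-Facets Condition of~\cite{JSS}, which forces three points of a realization to be collinear. Two such constraints can force segments to cross, as in the order-forcing arguments of Jeffs, Lienkaemper, and Youngs~\cite{JLY}. We use crossings to perform exact ruler constructions, in the spirit of von Staudt, in which each point is used boundedly often and no segments meet by accident. Part~(1) then follows by the argument that deduces Helly's theorem from Radon's. For part~(2), we adapt Dube's encoding of computations by self-affine sets~\cite{Dube}.

Section~\ref{sec:background} contains definitions and the two sharpness statements. Theorem~\ref{thm:main} is proved in Section~\ref{sec:results}, and Section~\ref{sec:discussion} lists some remaining questions.

\section{Background}\label{sec:background}

We follow the conventions of~\cite{JSS}.

\subsection{Neural Codes}

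\begin{definition}
A \emph{neural code} $\code$ is a family of subsets, called \emph{codewords}, of a finite set of \emph{neurons}. We always assume $\emptyset\in\code$. A \emph{maximal codeword} is one that is maximal under inclusion. The simplicial complex $\Delta(\code)$ consists of all subsets of codewords.
\end{definition}

\begin{definition}
Given a set $U_e\subseteq\R^d$ for each neuron $e$, the codeword of a point $u\in\R^d$ is $\{e : u\in U_e\}$. The sets \emph{realize} $\code$ if the codewords of points are exactly the members of $\code$. A code is \emph{convex} if it is realized by convex open sets, and the least possible $d$ is its \emph{minimal embedding dimension} $\dim(\code)$. \emph{Closed convex} codes, and their minimal embedding dimension, are defined in the same way with closed sets.
\end{definition}

The \emph{nerve} of a family of sets is the complex of subfamilies that have a common point. Every realization of $\code$ has nerve $\Delta(\code)$. The next result is~\cite[Theorem~1.3]{Cruz}.

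\begin{prop}[Monotonicity]\label{prop:mono}
If $\code$ is convex and $\code\subseteq\mathcal D\subseteq\Delta(\code)$, then $\mathcal D$ is convex and $\dim(\mathcal D)\leq\dim(\code)+1$.
\end{prop}

It has the following immediate consequence.

\begin{prop}\label{prop:upper}
A convex code with $k$ maximal codewords satisfies $\dim(\code)\leq\max\{2,k\}$. In particular, if it has $n\geq1$ neurons, each in at most three maximal codewords, then $\dim(\code)\leq 3n$.
\end{prop}

\begin{proof}
In a realization, choose one point with each maximal codeword. Intersect all the sets with a large ball in an affine subspace of dimension at most $\max\{1,k-1\}$ through these points. This realizes a subcode with the same maximal codewords, so Proposition~\ref{prop:mono} applies.
\end{proof}

\subsection{Local Obstructions}

The \emph{link} of a face $\sigma$ of a complex $\Delta$ consists of the sets $\tau$ that are disjoint from $\sigma$ and satisfy $\sigma\cup\tau\in\Delta$.

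\begin{definition}
A code $\code$ has a \emph{local obstruction} if some nonempty intersection of maximal codewords is not in $\code$ and has a non-contractible link in $\Delta(\code)$.
\end{definition}

Three facets $F,F',F''$ satisfy the \emph{Path-of-Facets Condition} if exactly one of their three pairwise intersections equals $F\cap F'\cap F''$. We need one direction of~\cite[Lemma~3.1]{JSS}.

\begin{lem}\label{lem:path}
Suppose that $F,F',F''$ satisfy the Path-of-Facets Condition and are the only facets containing $\sigma=F\cap F'\cap F''$. Then the link of $\sigma$ is contractible.
\end{lem}

We now dispose of codes with two maximal codewords per neuron.

\begin{prop}\label{prop:two}
Let $\code$ be a $\kappa$-sparse code, with $\kappa\geq3$, in which every neuron lies in at most two maximal codewords. Then $\code$ is convex if and only if it has no local obstructions, and in that case $\dim(\code)\leq\kappa+1$.
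\end{prop}

\begin{proof}
By~\cite[Proposition~3.5]{Ahmed}, both conditions are equivalent to $\code$ containing all intersections of maximal codewords. Assume that it does. Join two maximal codewords by an edge if they intersect. The resulting graph has maximum degree at most $\kappa$. Place its vertices in general position in $\R^\kappa$.

At a vertex $v$, take coordinates with origin $v$ in which the neighbors of $v$ are standard basis vectors. Let $D_v$ be the open simplex defined by
\[
x_i-\frac1\kappa\sum_{j\neq i}x_j<\varepsilon\quad(1\leq i\leq\kappa),\qquad \sum_j x_j>-\varepsilon .
\]
For small $\varepsilon$, the tube $\conv(D_v\cup D_w)$ leading to the $i$th neighbor $w$ satisfies all of these inequalities except the $i$th. Hence two tubes at $v$ meet exactly in $D_v$. Tubes and simplices with no vertex in common are disjoint.

Assign to each neuron its simplex or its tube. Every nonempty codeword that appears is a maximal codeword or an intersection of two, and all maximal codewords appear. Now apply Proposition~\ref{prop:mono}.
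\end{proof}

\section{Main Results}\label{sec:results}

We first explain how to specify a code by containments among its receptive fields. We then describe two building blocks (Lemmas~\ref{lem:nest} and~\ref{lem:seed}), from which both parts of Theorem~\ref{thm:main} are assembled.

\subsection{Codes Defined by Rules}

\begin{definition}
A set of neurons \emph{obeys} the \emph{meet rule} $e,f\Rightarrow g$ unless it contains $e$ and $f$ but not $g$. It obeys the \emph{cover rule} $e\Rightarrow f\vee g$ unless it contains $e$ but neither $f$ nor $g$. Here $e,f,g$ are distinct. Suppose we are given some rules and some sets of neurons, called \emph{blocks}, that obey them. The \emph{code defined by the blocks and rules} consists of all subsets of blocks that obey every rule.
\end{definition}

The maximal codewords of this code are the maximal blocks. Every realization \emph{satisfies} the rules, in the sense that $U_e\cap U_f\subseteq U_g$ or $U_e\subseteq U_f\cup U_g$, respectively. A family of sets satisfies a rule \emph{strictly} if the containment holds with interiors on the right.

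The next lemma combines successive thickening, as in~\cite{sparse}, with the cap-cutting construction of~\cite{Cruz}.

\begin{lem}\label{lem:realize}
Let $\code$ be defined by blocks and rules. Let $K_e\subseteq\R^m$ be compact convex sets that have nerve $\Delta(\code)$ and satisfy the rules. Suppose the neurons can be ordered so that, in each rule not satisfied strictly, the neurons on the right come after those on the left. Then $\code$ is both convex and closed convex.
\end{lem}

\begin{proof}
Go through the neurons from last to first, replacing each $K_e$ by a small closed neighborhood. When we reach $e$, every rule with $e$ on the left holds strictly, either from the outset or because the sets on its right have been thickened. By compactness, a small enough thickening of $K_e$ keeps these rules strict and preserves the nerve. At the end, all rules hold strictly, and the sets of each face have a common interior point. In particular, the sets $K_e$ produce only codewords of $\code$, and so do their interiors.

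For each nonempty $\sigma\in\code$, choose a maximal codeword $F\supseteq\sigma$ and a ball inside $\bigcap_{e\in F}\operatorname{int}K_e$, with center $p_\sigma$ and radius $\rho$. Take these balls to be disjoint. Consider the affine functions $\ell_\sigma(p)=|p|^2-|p-p_\sigma|^2+\rho^2$. For large $\Lambda$, put
\[
U_e=\{(p,t) : p\in K_e,\ |p|^2\leq t\leq\Lambda,\ t\geq\ell_\sigma(p)\text{ whenever }e\notin\sigma\}.
\]
Let $|p|^2\leq t\leq\Lambda$. If $t<\ell_\sigma(p)$ for some $\sigma$, then $p$ lies in the ball of $\sigma$, and $(p,t)$ has codeword $\sigma$. Otherwise $(p,t)$ has the same codeword as $p$. All remaining points have the empty codeword. So the closed convex sets $U_e$ realize $\code$. Using interiors and strict inequalities gives an open realization in the same way.
\end{proof}

\begin{lem}\label{lem:good}
Let $\code$ be defined by blocks and rules. Suppose that, for each cover rule $e\Rightarrow f\vee g$, the neuron $e$ lies in exactly three blocks $F,F',F''$, that these are pairwise incomparable, and that
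\[
f\in F\cap F',\qquad g\in F'\cap F'',\qquad F\cap F''=\{e\}.
\]
Then $\code$ has no local obstructions.
\end{lem}

\begin{proof}
An intersection of blocks obeys every meet rule. If it violates $e\Rightarrow f\vee g$, then it is an intersection of some of $F,F',F''$ and contains neither $f$ nor $g$. So it equals $\{e\}$. The three blocks are maximal and satisfy the Path-of-Facets Condition, and thus the link of $\{e\}$ is contractible by Lemma~\ref{lem:path}.
\end{proof}

\subsection{Two Diagrams}

In the constructions below, a \emph{point} is a ray $\R_{>0}\,p$ in a real vector space, named by any vector $p$ on it. Segments and convex hulls are formed by positive linear combinations. A \emph{height} for a set of points is a linear functional that is positive on them. When a height $h$ exists, we may identify the points with those of the hyperplane $h=1$, where convex hulls have their usual meaning.

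Fix a realization of a code by convex sets $U_e\subseteq\R^d$. A linear map $x$ with values in $\R^{d+1}$ \emph{carries} a point $p$ to a neuron $e$ if $x(p)$ is a positive multiple of $(u,1)$ for some $u\in U_e$. We use three evident facts.
\begin{itemize}
\item The points that $x$ carries to $e$ form a convex set.
\item A positive combination of maps that carry $p$ to $e$ also does so.
\item If $e,f\Rightarrow g$ is a rule and $x$ carries $p$ to $e$ and $f$, then $x$ carries $p$ to $g$.
\end{itemize}

\begin{definition}\label{def:diagram}
A \emph{diagram} consists of finitely many points, called \emph{nodes}, and finitely many segments, called \emph{bars}. Three nodes are \emph{marked} on each bar: its two ends and one interior point, its \emph{middle}. The diagram is \emph{clean} if an unmarked point of a bar is never a node and never lies on another bar. Certain pairs of bars that meet only in a common middle are designated as \emph{crossings}.

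A bar $e$ may also be \emph{split} at its middle into two \emph{halves} $f,g$. Each half is marked at its two endpoints, and $\{f,g\}$ counts as a crossing.

The neurons of a diagram are its bars and halves, listed in some order. The block $F_z$ of a node $z$ is the set of neurons on which $z$ is marked. The rules are:
\begin{itemize}
\item $e\Rightarrow f\vee g$, for each split bar $e$ with halves $f,g$;
\item $e,f\Rightarrow g$, for each crossing $\{e,f\}$ at a node $z$ and each bar $g$ that has $z$ as an end and comes after $e$ and $f$.
\end{itemize}
\end{definition}

Each neuron lies in at most three blocks. The blocks obey the rules, because the two members of a crossing share only one node.

Our first diagram produces an arbitrarily long geometric progression on a line, while using each node at most six times. Let $c,v$ be linearly independent vectors, and let $\omega_1,\omega_2,\omega_3$ be $(1,0),(0,1),(-1,-1)$. Adjoin three new dimensions to the ambient space, and identify their sum with $\R v$ with the space $\R^2\otimes\R^2$, in such a way that $v=\omega_1\otimes\omega_1$. For an integer $t$, \emph{generation $t$} consists of the nine points
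\[
z_t(r,s)=c+(-\tfrac12)^t\,\omega_r\otimes\omega_s\qquad(r,s\in\{1,2,3\}).
\]
Since $\omega_1+\omega_2+\omega_3=0$, we have
\[
z_{t+1}(r,s)=\tfrac12\bigl(z_t(r,s')+z_t(r,s'')\bigr)=\tfrac12\bigl(z_t(r',s)+z_t(r'',s)\bigr)
\]
whenever $\{r,r',r''\}=\{s,s',s''\}=\{1,2,3\}$. The two segments in this formula are bars \emph{of generation $t$}, and they form a crossing at $z_{t+1}(r,s)$. The \emph{nest on $(c,v)$ from $t_0$ to $t_1$} has the nodes of generations $t_0,\dots,t_1$ and the bars of generations $t_0,\dots,t_1-1$, ordered by generation.

\begin{lem}\label{lem:nest}
A nest has the following properties.
\begin{enumerate}
\item[(a)] It is clean, and it lies in the convex hull of generation $t_0$. It meets $\spn(c,v)$ only in the nodes $z_t(1,1)=c+(-\frac12)^tv$.
\item[(b)] A functional $h$ with $h(c)>2^{-t_0}|h(v)|$ extends over the new dimensions to a height for the nest.
\item[(c)] If a linear map carries each node of generation $t_0$ to the bars that end there, then it carries each later node to both bars of its crossing.
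\end{enumerate}
\end{lem}

\begin{proof}
Each bar lies in one of the six planes $c+\omega_r\otimes\R^2$ and $c+\R^2\otimes\omega_s$. In each plane, the bars form a sequence of triangles centered at $c$, each having as vertices the edge midpoints of the previous one. Two of the planes meet either in $c$ or in a line $c+\R(\omega_r\otimes\omega_s)$. Such a line meets the boundary of each triangle in a vertex and the opposite midpoint, and both are marked. This gives (a).

For (b), put $h(\omega_r\otimes\omega_s)=h(v)\pi_r\pi_s$, where $(\pi_1,\pi_2,\pi_3)=(1,0,-1)$. Part (c) follows by induction on the generation.
\end{proof}

To start a nest, we must force a linear copy of its first generation into every realization. The following example shows how split bars make this possible.

\begin{exmp}\label{ex:square}
Let $b_0,b_1,b_2$ be a basis. Split the bars $[b_0,b_1]$ and $[b_0,b_2]$ at $b_0+b_1$ and $b_0+b_2$. Add the bars $[b_0+b_1,b_2]$ and $[b_0+b_2,b_1]$, which cross at $b_0+b_1+b_2$.

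In an open or closed convex realization, choose points $u_j$ with codewords $F_{b_j}$. For $j=1,2$, the segment $[u_0,u_j]$ is covered by the sets of the two halves, and each of its ends lies in just one of them. By connectedness, some interior point lies in both. So there are $\lambda_j>0$ for which the map given by $x(b_0)=(u_0,1)$ and $x(b_j)=\lambda_j(u_j,1)$ carries $b_0+b_j$ to both halves. By the rules, $x$ then carries $b_0+b_1+b_2$ to both added bars.
\end{exmp}

\begin{lem}\label{lem:seed}
Let $Y$ be a finite set of rational points in $V=\R^{r+1}$ that has a height. There is a clean diagram with a height in a space $V'\supseteq V$, called a \emph{seed} for $Y$, with the following properties.
\begin{enumerate}
\item[(a)] The seed meets $\conv(Y)$ exactly in $Y$. Each $y\in Y$ is marked on just two bars, its \emph{outlets}, which form a crossing at $y$.
\item[(b)] Suppose some outlets are enlarged, an outlet $e$ of $y$ being replaced by $\conv(e\cup\{p\})$ for some $p\in\conv(Y)$. This set meets $\conv(Y)$ in $[y,p]$. Its other points, apart from the ends of $e$, lie on no other bar, enlarged or not.
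\item[(c)] The nodes of each split bar lie outside $Y$, and their blocks satisfy the hypothesis of Lemma~\ref{lem:good}.
\item[(d)] Let $\code$ be a code, possibly with further neurons, whose codewords obey the rules of the seed and include $F_z$ for each node $z\notin Y$. For every open or closed convex realization of $\code$ in $\R^d$, some linear map $V\to\R^{d+1}$ carries each $y\in Y$ to both of its outlets.
\end{enumerate}
\end{lem}

\begin{proof}
Using a rational height, regard $Y$ as a subset of $\mathbb Q^r$. After clearing denominators, translating, and dividing by a power of two, we may assume that $Y\subseteq 2^{-q}\mathbb Z^r\cap[0,1]^r$, with $q\geq2$. The seed has three layers, which we describe starting from $Y$.

\emph{The forest.} We build an abstract forest in which each node at depth $j$ has a \emph{shadow} in $2^{j-q}\mathbb Z^r\cap[0,1]^r$. The roots are the points of $Y$, and each is its own shadow. For a node at depth $j<q-1$, write its shadow as the midpoint of two possibly equal points of $2^{j+1-q}\mathbb Z^r\cap[0,1]^r$. Make the node the middle of a crossing of two bars. Give each bar two new ends, at depth $j+1$, with those two shadows.

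We place the forest in a cube $[0,1]^m$ that has $r$ shadow coordinates, one coordinate for each forest bar, and two spare coordinates. The spare coordinates of every forest node are $\frac12$. Its coordinate for a bar $e$ is $0$ if the node equals or descends from the first end of $e$, is $1$ if it equals or descends from the second end, and is $\frac12$ otherwise. Distinct nodes receive distinct positions, and each middle is the midpoint of its bar. The original space $\R^r$ is identified with $\R^r\times\{(\frac12,\dots,\frac12)\}$.

\emph{The diagonals.} A leaf has all its coordinates in $\{0,\frac12,1\}$, so it is the center of a face of the cube of dimension at least two. Add two main diagonals of that face, as a crossing at the leaf.

\emph{The cube.} Let $V'$ have basis $b_0,\dots,b_m$, and identify $(t_1,\dots,t_m)$ with $b_0+\sum t_jb_j$. Make the points $b_j$ and all vertices of the cube into nodes. For $j\geq1$, add the bar $[b_0,b_j]$, split at $b_0+b_j$. For each vertex $u$ with at least two nonzero coordinates, choose two of them, $j$ and $k$, and add the crossing $[u-b_j,b_j]$, $[u-b_k,b_k]$ at $u$.

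List first the split bars, then their halves, and then the other bars of the cube layer, by the number of nonzero coordinates of their middles. After these come the diagonals, and finally the forest bars from the leaves to the roots. The functional equal to $1$ on every $b_j$ is a height.

We check that the seed is clean. An unmarked point of a bar in the cube layer has exactly one coordinate outside $\{0,1\}$, and its coordinates determine the bar. An unmarked point of a diagonal has both spare coordinates outside $\{0,\frac12,1\}$, and it determines the face and the diagonal. An unmarked point of a forest bar $e$ has both spare coordinates equal to $\frac12$, and the $e$-coordinate is its only bar coordinate outside $\{0,\frac12,1\}$. These descriptions are mutually exclusive, and none of them fits a node.

On $\conv(Y)$, all bar coordinates and spare coordinates equal $\frac12$, which gives (a). For (b), consider a point of $\conv(e\cup\{p\})$. If its $e$-coordinate is $\frac12$, it lies in $[y,p]$. If that coordinate is $0$ or $1$, it is an end of $e$. Otherwise it fits the above description of an unmarked point of $e$, so it lies on no other bar or enlarged bar.

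For (c), consider the split bar $[b_0,b_j]$. It is the only neuron marked at both of its ends. The block of $b_0$ contains another split bar, the block of $b_j$ contains a bar $[b_0+b_k,b_j]$, and only the block of $b_0+b_j$ contains both halves. So the three blocks are incomparable.

For (d), define $x$ on $b_0,\dots,b_m$ as in Example~\ref{ex:square}. Then $x$ carries each $b_j$ to all neurons in its block, and carries each $b_0+b_j$ to both halves. Every end of an unsplit bar is either some $b_j$ or the node of an earlier crossing. By induction along the list, $x$ carries both ends of each bar to that bar, and hence carries its middle as well. Now restrict $x$ to $V$.
\end{proof}

\subsection{Embedding Dimension}

We will force $N$ linear copies of one planar figure into a realization, the $i$th copy being defective at its $i$th step only. In low dimension these copies are linearly dependent, and they combine into a copy with no defect. The code will forbid such a copy.

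Fix $N\geq2$, and let $B$ have basis $c_0,c_1,c_2$. Put
\[
a_l=c_0+4^lc_1,\qquad a'_l=c_0+4^lc_2 .
\]
Starting from $p_0=a'_0$, define for $1\leq j\leq N$ the \emph{chain bars} and their crossing points
\[
R_j=[a_{2j},a'_{2j}],\qquad J_j=[p_{j-1},a_{2j+1}],\qquad p_j=R_j\cap J_j .
\]
Write $(X_1,X_2)$ for $c_0+X_1c_1+X_2c_2$. Then $R_j$ crosses the positive quadrant along $X_1+X_2=16^j$, while $X_1+X_2$ increases along $J_j$ from $16^{j-1}$ to $4\cdot16^j$. It follows that each $p_j$ with $j\geq1$ exists and lies in the open quadrant. It also follows that the chain is clean and meets the axes only at ends of its bars.

For $k=1,2$, take a \emph{descending} nest on $(c_0,c_k)$ from $-4N$ to $0$, and an \emph{ascending} nest on $(c_k,c_0)$ from $8$ to $4N+4$. Each nest has its own three new dimensions, so together they span a $15$-dimensional space $W\supseteq B$. The points $a_l,a'_l$ occur in generation $-2l$ of the descending nests and in generation $2l$ of the ascending nests, whenever these generations are present. The nests share no other nodes.

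For $1\leq i\leq N$, let $Y_i$ consist of generation $-4i$ of both descending nests and generation $4i+4$ of both ascending nests. By Lemma~\ref{lem:nest}(b), $Y_i$ has a height with $h(c_0)=1$ and $h(c_1)=h(c_2)=2^{-4i-2}$.

Consider the automorphism of $W$ that multiplies $c_1$, $c_2$, and the new dimensions of the descending nests by $16$, and that fixes $c_0$ and the new dimensions of the ascending nests. It takes $Y_i$ to $Y_{i+1}$. So there are seeds for $Y_1,\dots,Y_N$ that are all copies of one diagram, independent of $N$. The $i$th seed lies in a space $V_i\supseteq W$, and its nodes outside $Y_i$ are regarded as private to it.

List the neurons of the seeds, then those of the nests, then $R_1,\dots,R_N$, and then $J_1,\dots,J_N$. Form blocks and rules from the marked nodes and crossings as in Definition~\ref{def:diagram}, with one exception: \emph{$p_N$ is not a node}. Let $\code_N$ be the resulting code. It has $O(N)$ neurons, each lying in at most three blocks, and its blocks have bounded size. No block contains both $R_N$ and $J_N$.

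\begin{prop}\label{prop:dim}
The code $\code_N$ is convex and closed convex. If it has an open or closed convex realization in $\R^d$, then $N\leq3(d+1)$.
\end{prop}

\begin{proof}
We begin with the inequality. Lemma~\ref{lem:seed}(d), applied to the $i$th seed, gives a linear map $x_i\colon W\to\R^{d+1}$. The descending nests lead from $Y_i$ to the points $a_l,a'_l$ with $0\leq l\leq 2i$. The ascending nests lead to those with $2i+2\leq l\leq 2N+2$. By Lemma~\ref{lem:nest}(c) and the rules,
\begin{equation}\label{eq:carry}
\text{$x_i$ carries $a_l$ and $a'_l$ to the chain bars that end there, for all $l\neq2i+1$.}
\end{equation}

Suppose that $N>3(d+1)$. Then the restrictions of the $x_i$ to $B$ satisfy a nontrivial relation $\sum\lambda_ix_i=0$. Every $x_i(p_0)$ has positive last coordinate, so the $\lambda_i$ take both signs. Define a map on $B$ by
\[
x=\sum_{\lambda_i>0}\lambda_ix_i=\sum_{\lambda_i<0}|\lambda_i|\,x_i .
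\]
For each $j$, one of these two sums omits $x_j$. Hence $x$ satisfies \eqref{eq:carry} with no exceptional index.

In particular, $x$ carries $p_0$ to $J_1$. If $x$ carries $p_{j-1}$ to $J_j$, then it carries $p_j$ to both $J_j$ and $R_j$, and so to $J_{j+1}$ when $j<N$. By induction, $x$ carries $p_N$ to both $J_N$ and $R_N$. This is impossible, because no codeword contains these two neurons.

We now construct sets to which Lemma~\ref{lem:realize} applies. Fix $i$, and call the following nodes \emph{active}: those of the $i$th seed, those of the descending nests in generations at least $-4i$, those of the ascending nests in generations at least $4i+4$, and the $p_j$ with $j<i$. For a neuron $e$, let $K_e^i\subseteq V_i$ be its segment if both of its ends are active. Otherwise, let $K_e^i$ be the set of active nodes marked on $e$.

In the second case, $K_e^i$ has at most one point. Indeed, a neuron of another seed has at most one node that is not private. A bar $J_j$ with $j\geq i$ has one active node, namely $p_{i-1}$ if $j=i$ and $a_{2j+1}$ if $j>i$. Finally, a nest bar whose generation precedes the active range has at most one node shared with another nest. If its middle is in the first active generation, then its ends are in an odd generation and are not shared.

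We claim that if $K_e^i$ and $K_f^i$ meet, for distinct bars $e,f$, then they meet in an active node marked on both. The active parts of the nests and of the chain lie in $\conv(Y_i)$, so they meet the $i$th seed only in $Y_i$. Different nests can meet only in $B$. There, the active parts of the descending and ascending nests for $c_k$ consist of points $\lambda c_0+\mu c_k$ with $\lambda\mu\neq0$, and with $|\mu/\lambda|\leq2^{4i}$ and $|\mu/\lambda|\geq2^{4i+4}$, respectively. So the four active parts are disjoint. The chain meets them only on the axes, at ends of its bars. Since each part is clean, the claim follows.

An active node $z$ lies in $K_e^i$ for every $e\in F_z$. Together with the claim, this shows that the sets $K_e^i$ satisfy all the rules and that their nerve is contained in $\Delta(\code_N)$.

Now put $K_e=\conv(K_e^1\cup\dots\cup K_e^N)$ in the external direct sum $V_1\oplus\dots\oplus V_N$. The sum of the heights of the seeds is a height for these sets. A nonzero vector represents a point of $K_e$ exactly when each of its nonzero components represents a point of the corresponding $K_e^i$. So the meet rules persist, and the nerve of the $K_e$ is the union of the $N$ nerves. Every node is active for some $i$, so this union is $\Delta(\code_N)$. A split bar and its halves are nonempty in only one summand, so the cover rules persist as well. Every rule respects the order of the neurons, and Lemma~\ref{lem:realize} completes the proof.
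\end{proof}

\subsection{Undecidability}

We first restate the halting problem geometrically. The proof uses the textbook reduction to Post's correspondence problem~\cite{Sipser}, Dube's passage from words to affine contractions~\cite{Dube}, and a squaring device familiar from probabilistic automata~\cite{BC}. Let $\Pi\subseteq\R^6$ be the hyperplane on which the first coordinate is $1$, with the metric given by the maximum norm.

\begin{lem}\label{lem:halting}
There are an integer $\beta=4^k$ with $k\geq1$, finitely many rational $6\times6$ matrices $M_\alpha$, a rational linear map $L\colon\R^6\to\R^3$, a compact set $A\subseteq\Pi$, and a rational point $p_*\in A$ such that:
\begin{enumerate}
\item[(a)] each $M_\alpha$ maps $\Pi$ into $\Pi$ with Lipschitz constant at most $\frac9{16}$, and maps $A$ into $A$;
\item[(b)] the images of $p_*$ under products of the $M_\alpha$ are dense in $A$;
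\item[(c)] for each $p\in A$, we have $Lp=(\zeta^2,\xi\zeta,\xi^2)$ for some real $\xi$ and some $\zeta>0$;
\item[(d)] the set $S$ of integers $n\geq2$ such that $\xi=\beta^{-n}\zeta$ for some $p\in A$ is undecidable.
\end{enumerate}
\end{lem}

\begin{proof}
Fix a deterministic Turing machine with a one-way infinite tape that never moves off the left end, and for which halting on the inputs $0^n$ is undecidable. Let $q_0$ be its initial state and $\sqcup$ its blank symbol. We write a configuration with the state immediately before the scanned symbol.

A \emph{tile} is one of the following pairs of words, called its top and its bottom:
\begin{itemize}
\item $(\#,\sqcup\#)$, and $(a,a)$ for each tape symbol $a$;
\item $(qa,a'q')$, if in state $q$ the machine overwrites $a$ by $a'$, enters $q'$, and moves right;
\item $(bqa,q'ba')$ for each tape symbol $b$, if it does the same but moves left.
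\end{itemize}
There is an infinite sequence of tiles whose concatenated tops and bottoms satisfy
\begin{equation}\label{eq:post}
\mathrm{top}=q_0\,0^n\,{\sqcup}\,\#\ \mathrm{bottom}
\end{equation}
exactly when the machine runs forever on $0^n$. Indeed, the tops can spell a configuration followed by $\#$ precisely when that configuration has a successor. The bottoms then spell the successor, followed by a blank and $\#$. So \eqref{eq:post} says that the top is an infinite computation history.

Choose $\beta=4^k$ larger than the number of symbols. Assign to the symbols distinct digits in $\{0,\dots,\beta-2\}$, giving the symbol $0$ the digit $0$. Let $[w]\in[0,1)$ be the number whose base-$\beta$ expansion is the word $w$. Distinct infinite words give distinct numbers. Thus, with $u=[\mathrm{top}]$ and $v=[\mathrm{bottom}]$, equation \eqref{eq:post} is equivalent to $\xi=\beta^{-n}\zeta$, where
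\[
\xi=\beta(u-[q_0]),\qquad \zeta=[{\sqcup}\#]+\beta^{-2}v>0 .
\]
Let $A$ be the set of vectors $(1,u,v,u^2,uv,v^2)$ obtained from infinite sequences of tiles. It is compact. The quantities $\zeta^2,\xi\zeta,\xi^2$ are rational linear functions of this vector, which gives $L$, (c), and (d).

Putting a tile $\alpha$ in front of a sequence replaces $(u,v)$ by $(\gamma+\lambda u,\gamma'+\lambda'v)$, for rationals $0\leq\gamma,\gamma'<1$ and $0<\lambda,\lambda'\leq\frac14$. This substitution acts on $(1,u,v,u^2,uv,v^2)$ by a matrix $M_\alpha$. Outside the first column, its entries are nonnegative and its row sums are at most $\frac12+\frac1{16}$. This proves (a). For (b), let $p_*$ come from a constant sequence of tiles.
\end{proof}

We now define a code $\mathcal D_n$ for each $n\geq2$. A fixed part of the code forces one receptive field to contain a copy of a dense subset of $L(A)$. The rest of the code constructs a segment tangent to the conic in (c) at the parameter $\tau=\beta^{-n}$, and declares it disjoint from that field.

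Identify $\R^3$ with $B=\spn(c_0,c_1,c_2)$, and let $h$ be the sum of the coordinates on $B$. By (c), $h\circ L$ is positive on $\conv(A)$. Choose a rational polytope $\Omega\subseteq\Pi$ that contains $\conv(A)$ in its interior and on which $h\circ L$ is positive. Multiply $L$ by a positive integer so that $h\circ L>1$ on $\Omega$.

Take nests on $(c_1,2c_2)$ and on $(c_0,\frac12c_1)$, both from $2$ to $2kn$. Join their last nodes in $B$ by the \emph{test bar}
\[
T=[\,c_1+2\tau c_2,\ c_0+\tfrac{\tau}{2}c_1\,],
\]
on which only the ends are marked. This bar contains $(1,\tau,\tau^2)$ and lies in the kernel of the functional $\varphi(X_0,X_1,X_2)=X_2-2\tau X_1+\tau^2X_0$. By Lemma~\ref{lem:nest}(a), the two nests are disjoint and meet $T$ only at its ends.

Let $V$ be the direct sum of the span of the nests and two copies $W^0,W^1$ of $\R^6$. Write $p^0,p^1$ for the copies of $p\in\R^6$. We introduce new neurons $R_0,R_1,G,H$, and $G_\alpha$ for each $\alpha$. We also assign \emph{targets} to certain points, as follows, where $\omega$ runs over the vertices of $\Omega$.
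\[
\begin{array}{c|c|c|c|c|c|c}
\text{point} & \omega^0 & \omega^1 & 2(M_\alpha\omega)^1-\omega^0 & 2\omega^0-\omega^1 & L\omega-\omega^0 & p_*^0\\ \hline
\text{targets} & R_0 & R_1 & G_\alpha & G & H & H\text{ and all }G_\alpha
\end{array}
\]
Let $Y$ consist of these points and generation $2$ of both nests. Extend $h$ by the first coordinate on $W^0$ and $W^1$, and by Lemma~\ref{lem:nest}(b) on the nests. This is a height for $Y$, so $Y$ has a seed. Neither $Y$ nor its seed depends on $n$.

List the neurons of the seed, then those of the nests, then $T$, and then the new neurons, ending with $H$. Give the seed, the nests, and $T$ the blocks and rules of Definition~\ref{def:diagram}. Add the rule $e,f\Rightarrow g$ whenever $e,f$ are the outlets of a point in the table and $g$ is one of its targets. Add also, for every $\alpha$, the rules
\begin{equation}\label{eq:loop}
G_\alpha,R_1\Rightarrow G,\qquad G,R_0\Rightarrow G_\alpha,\qquad G,R_0\Rightarrow H .
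\end{equation}
Finally, replace the blocks of the points in the table by just two blocks:
\begin{itemize}
\item $\Phi_1$ consists of $R_1$, $G$, all $G_\alpha$, and the outlets of the points $\omega^1$;
\item $\Phi_0$ consists of $R_0$, $G$, $H$, all $G_\alpha$, and the outlets of the other points in the table.
\end{itemize}
All blocks obey the rules, and $\mathcal D_n$ is the code they define. It is computable from $n$. Each neuron lies in at most three blocks, the blocks have bounded size, and no block contains both $H$ and $T$.

\begin{prop}\label{prop:undec}
If $n\in S$, then $\mathcal D_n$ is neither convex nor closed convex. If $n\notin S$, then it is both.
\end{prop}

\begin{proof}
Suppose that $n\in S$ and that $\mathcal D_n$ has an open or closed convex realization. Let $x$ be the map from Lemma~\ref{lem:seed}(d). By Lemma~\ref{lem:nest}(c), $x$ carries the whole test bar to $T$. It also carries each point in the table to its targets. By convexity, this remains true when $\omega$ is replaced by any point of $\Omega$.

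Call $p\in A$ \emph{reached} if $x$ carries $p^0$ to $H$ and to every $G_\alpha$. The point $p_*$ is reached. Let $p$ be reached, and put $q=M_\alpha p$. The identity
\[
2q^1=p^0+(2q^1-p^0)
\]
shows that $x$ carries $q^1$ to $G_\alpha$. It also carries $q^1$ to $R_1$, and hence to $G$. In the same way, $2q^0=q^1+(2q^0-q^1)$ shows that $x$ carries $q^0$ to $G$. It also carries $q^0$ to $R_0$, so $q$ is reached, by \eqref{eq:loop}. Thus the reached points are dense in $A$.

If $p$ is reached, then $x$ carries $Lp=p^0+(Lp-p^0)$ to $H$. Since $n\in S$, some point of $L(A)$ lies on the test bar. So some point of $U_T$ lies in the closure of $U_H$. Whether the two sets are both open or both closed, they must intersect. This contradicts the definition of $\mathcal D_n$.

Now suppose that $n\notin S$. For $\rho\geq0$, let $D_\rho$ be the closed $\rho$-neighborhood of $\conv(A)$ in $\Pi$. We first show that $L(D_0)$ avoids $T$ and both nests. For $p\in A$, the value $\varphi(Lp)$ is a positive multiple of $(\xi-\tau\zeta)^2>0$, so $L(D_0)$ avoids $T$. Also, $L(D_0)$ lies in the convex cone given by $X_0,X_2\geq0$ and $X_0X_2\geq X_1^2$. The points of the nests in $B$ have $X_0X_2=0$ and $X_1\neq0$, so they are outside this cone. By compactness, we may fix $\rho>0$ such that $D_\rho\subseteq\Omega$ and $L(D_\rho)$ still avoids $T$ and the nests.

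Represent $T$ and the neurons of the seed and the nests by their segments. Enlarge the outlets in $\Phi_0$ by the point $p_*^0$, and those in $\Phi_1$ by $p_*^1$, as in Lemma~\ref{lem:seed}(b). For the new neurons, put $K_{R_0}=\Omega^0$, $K_{R_1}=\Omega^1$, and
\begin{align*}
K_{G_\alpha}&=\conv\bigl(D_\rho^0\cup\{2(M_\alpha p)^1-p^0 : p\in\Omega\}\cup\{p_*^1\}\bigr),\\
K_G&=\conv\bigl(D_{3\rho/4}^1\cup\{2p^0-p^1 : p\in\Omega\}\bigr),\\
K_H&=\conv\bigl(D_\rho^0\cup\{Lp-p^0 : p\in\Omega\}\bigr).
\end{align*}
These sets lie in $\conv(Y)$. Setting one component equal to zero, and using Lemma~\ref{lem:halting}(a), we find that
\begin{equation}\label{eq:sections}
K_{G_\alpha}\cap W^1\subseteq D^1_{9\rho/16},\qquad K_G\cap W^0=D^0_{3\rho/4},\qquad K_H\cap B=L(D_\rho).
\end{equation}
Hence the rules \eqref{eq:loop} hold. For $i=0,1$, every set of the block $\Phi_i$ contains $p_*^i$. The two enlarged outlets of a point $y$ in the table meet in $[y,p_*^i]$, and this segment lies in each target of $y$. The remaining rules hold because the diagrams are clean.

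Next we check that the nerve is $\Delta(\mathcal D_n)$. Every block has a common point, so we must show that the codeword of each point lies in a block. Outside $\conv(Y)$, this follows from cleanness and Lemma~\ref{lem:seed}(b). Inside $\conv(Y)$, each enlarged outlet is contained in the set of a new neuron. By \eqref{eq:sections} and the choice of $\rho$, those sets avoid $T$ and the nests. So we need only consider points whose codewords lie in $\Phi_0\cup\Phi_1$.

If such a point is outside $\Omega^1$, its codeword lies in $\Phi_0$. If it is in $\Omega^1$, then it is outside $K_{R_0}$ and $K_H$. It is also outside every enlarged outlet of $\Phi_0$. Indeed, along each of their segments $[y,p_*^0]$, the $W^0$-component is nonzero, because $p_*$ is not a vertex of $\Omega$. So its codeword lies in $\Phi_1$.

Only the first two rules in \eqref{eq:loop} can fail to respect the order of the neurons. To make them strict, replace $K_G$ and all $K_{G_\alpha}$ by their closed $\delta$-neighborhoods. Since $\frac9{16}<\frac34<1$, compactness and \eqref{eq:sections} show that, for small $\delta$, the thickened sets satisfy
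\[
K_{G_\alpha}\cap\Omega^1\subseteq D^1_{3\rho/4},\qquad K_G\cap\Omega^0\subseteq D^0_\rho .
\]
The set $D^1_{3\rho/4}$ now lies in the interior of $K_G$. Likewise, $D^0_\rho$ lies in the interior of each $K_{G_\alpha}$, and it still lies in $K_H$. So the first two rules in \eqref{eq:loop} hold strictly, and all other rules continue to hold. For small $\delta$ the nerve is unchanged, and Lemma~\ref{lem:realize} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In each of the codes $\code_N$ and $\mathcal D_n$, every neuron lies in at most three maximal codewords. By Lemmas~\ref{lem:good} and~\ref{lem:seed}(c), these codes have no local obstructions. Choose $\kappa$ so that all of them are $\kappa$-sparse and so that $\code_{3d+3}$ has at most $\kappa d$ neurons for every $d\geq1$. Part~(1) is Proposition~\ref{prop:dim} with $N=3d+3$. Part~(2) follows from Proposition~\ref{prop:undec} and Lemma~\ref{lem:halting}(d).
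\end{proof}

\begin{remark}[Degree of the canonical form]\label{rem:degree}
The \emph{degree} of a code is the largest value of $|\sigma|+|\sigma'|$ over the minimal relations $\bigcap_{e\in\sigma}U_e\subseteq\bigcup_{f\in\sigma'}U_f$ that hold in its realizations~\cite{JSSW}. The codes in Theorem~\ref{thm:main} have degree at most $3\kappa$. If $\sigma$ is not a face of $\Delta(\code)$, then minimality gives $\sigma'=\emptyset$ and $|\sigma|\leq\kappa+1$. If $\sigma$ is a face, then minimality places $\sigma\cup\sigma'$ in the union of the at most three maximal codewords containing $\sigma$. So no function of sparsity and degree bounds the finite open or closed embedding dimensions, which answers~\cite[Question~18]{JSSW}.
\end{remark}

\begin{remark}[The complex does not detect the dimension]
Suppose that every neuron of $\code$ lies in at most three maximal codewords. Place the maximal codewords at points in general position in $\R^5$, and assign to each neuron the convex hull of its at most three points. These simplices meet in common faces, so their nerve is $\Delta(\code)$. A lower bound on the embedding dimension that depends only on $\Delta(\code)$, such as the Leray dimension~\cite{CV}, therefore cannot exceed five on these codes.
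\end{remark}

\section{Discussion}\label{sec:discussion}

For sparse codes, the number of maximal codewords per neuron has a sharp threshold. With two, local obstructions decide convexity and the dimension is bounded. With three, and a large enough fixed sparsity, convexity is undecidable and the dimension can grow linearly. In our examples, the only missing intersections of maximal codewords are single neurons whose three facets satisfy the Path-of-Facets Condition. The configuration that yields one-dimensional realizations in~\cite{JSS} is thus also enough to force linear dependencies that spread through a large code.

Two questions remain. First, how small can $\kappa$ be? The seeds make our value very large, and the proofs say nothing about small values such as $\kappa=3$. Second, our codes contain many codewords that are not intersections of maximal codewords. Does Theorem~\ref{thm:main} still hold for minimal codes, which contain only the codewords needed to avoid local obstructions?

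\end{document}
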